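\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}

\title{Meeting all medians of the uniform lottery at once,\\ up to logarithmically many items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that each of $m$ indivisible items is given to one of $n$ agents, independently and uniformly at random. Every agent reaches the median value of her random bundle with probability at least one half. We ask whether all agents can reach their medians in the same allocation. For arbitrary valuations, not necessarily monotone, we show that they can, up to adding or removing $O(\log m)$ items per agent. For the $(\frac12-\varepsilon)$-quantile, $O(\log\frac1\varepsilon)$ items per agent suffice, whatever $n$ and $m$ are. For fixed $n$, any fixed quantile above the median may require $\Omega(\sqrt m)$ items.

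For monotone subadditive valuations, it follows that a single allocation gives every agent a $(\frac23-\varepsilon)$ fraction of her expected value in the lottery, up to $O(\log\frac1\varepsilon)$ times the value of her best item. The constant $\frac23$ is optimal for every $n\ge2$. Thus the ratio between median and expectation that Feige and Huang established for one agent is also the ratio that can be guaranteed to all agents together.
\end{abstract}

\section{Introduction}\label{sec:intro}

When several agents have the same claim to an item, a simple way of settling the matter is to draw lots. Doing so item by item is fair in advance, but usually leaves some agents with a poor outcome. It is natural to look for one allocation that every agent finds about as good as her typical outcome of the lottery.

We consider a set $\M=\{1,\dots,m\}$ of indivisible items and $n$ agents of equal entitlements, with $m,n\ge2$. Agent $i$ has a valuation $v_i:2^{\M}\to\mathbb{R}$. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of $\M$. Throughout, $X$ is a random bundle that contains each item independently with probability $\frac1n$, which is what an agent gets in the uniform lottery. We use the following terms.
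\begin{itemize}
\item \textbf{Quantiles.} For $0<q<1$, let $\tau_q(v)=\min\{\tau:\Pr[v(X)\le\tau]\ge q\}$. A \emph{median} is a number $M$ for which both $\Pr[v(X)\le M]$ and $\Pr[v(X)\ge M]$ are at least $\frac12$.
\item \textbf{Up to $k$ items.} Agent $i$ gets value $\tau$ \emph{up to $k$ items} if some set $B_i$ satisfies $|A_i\triangle B_i|\le k$ and $v_i(B_i)\ge\tau$.
\item \textbf{Subadditive valuations.} These satisfy $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. We always take them to be monotone, with $v(\emptyset)=0$.
\end{itemize}

In their work on maximin shares, Feige and Huang~\cite{FH} resolve contention over items by drawing lots. They prove that if $v$ is subadditive and no item is worth more than $b$, then a median $M$ of the value of an independently sampled set is at least two-thirds of its expectation, minus $\frac{11}{12}b$. They also show that two-thirds is best possible. This is a statement about a single agent, who reaches $M$ with probability one half. To serve everybody, they repeat the experiment $\Theta(\log n)$ times and take a union bound.

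We ask whether, when all agents contend for all items, \emph{the $n$ medians can be reached in one and the same outcome}. Literally they cannot. With $n-1$ identical goods and $n\ge3$, each median is one good, yet somebody gets nothing. Our main result is that a few items account for the whole obstruction, with no assumption on the valuations.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $n,m\ge2$ and all valuations $v_1,\dots,v_n:2^{\M}\to\mathbb{R}$.
\begin{enumerate}
\item[(a)] For every $0<\varepsilon\le\frac14$, some allocation gives every agent $i$ value $\tau_{1/2-\varepsilon}(v_i)$ up to $C\log\frac1\varepsilon$ items. Given value queries, a randomized algorithm finds such an allocation with probability at least $\frac23$, in time polynomial in $n$, $m$ and $\frac1\varepsilon$.
\item[(b)] If $M_i$ is a median of $v_i(X)$ for each $i$, then some allocation gives every agent $i$ value $M_i$ up to $C\log m$ items.
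\end{enumerate}
\end{theorem}

The theorem covers goods, chores and mixtures of the two, with arbitrary complementarities. The median is the exact threshold: for fixed $n$ and fixed $q>\frac12$, reaching $\tau_q$ may take $\Omega(\sqrt m)$ items, even for identical additive valuations.

Our procedure hands out the items one at a time. Each agent keeps track of the conditional probability that a random completion of her bundle is acceptable. A bounded number of times, she may pretend that the decision on an item went the other way. Her conditional probability and the number of pretences that she has used determine her \emph{credit}, and each item is allocated so as to maximize the total credit. Most of the work lies in designing the credit. In the middle of its range it is close to the inverse of the Gaussian distribution function, which changes sign at $\frac12$.

Combining Theorem~\ref{thm:main} with the argument of~\cite{FH} answers the corresponding question about expectations.

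\begin{theorem}\label{thm:sub}
Let $v_1,\dots,v_n$ be subadditive, and let $b_i=\max_{e\in\M}v_i(\{e\})$. For every $0<\varepsilon\le\frac14$ there is an allocation with
\[
v_i(A_i)\ \ge\ \Big(\frac23-\varepsilon\Big)\E[v_i(X)]-Cb_i\log\frac1\varepsilon\qquad\text{for every } i.
\]
There is also an allocation with $v_i(A_i)\ge\frac23\E[v_i(X)]-Cb_i\log m$ for every $i$. Here $C$ is an absolute constant.
\end{theorem}

For comparison, Talagrand's inequality and a union bound give $\frac12\E[v_i(X)]-b_i\log_2 n$. In Section~\ref{sec:tight} we show that $\frac23$ cannot be improved for any $n\ge2$. We also show that it matters that all agents contend for the same items. If each item is raffled between its own pair of agents, no constant above $\frac12$ can be guaranteed.

\subsection{Related work}

The benchmark $\tau_q$ is the \emph{quantile share} of Babichenko, Feldman, Holzman and Narayan~\cite{BFHN}, who ask when it can be met exactly. For monotone valuations over goods, they show that $q=\frac1n$ is feasible, that $q=\frac1{2e}$ is feasible if the rainbow Erd\H{o}s matching conjecture holds, and that no $q>\frac1e$ is feasible for all $n$. For chores they show that no positive constant is feasible. Jain, Mizgerd and Ravichandran~\cite{JMR} raise the conditional bound to $\frac1e$. They also prove an unconditional result for a thinned benchmark, in which items are sampled with probability $\frac cn$ for a small constant $c$. Theorem~\ref{thm:main} allows an error of a few items, so it does not imply these exact statements. In return it passes the barrier of $\frac1e$, and it needs no conjecture, no thinning and no monotonicity. The best bound that we know to follow from earlier tools in this generality comes from concentration of measure for a random allocation, and for fixed $n$ it is of order $\sqrt m$ items.

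The maximin share guarantee of~\cite{FH} has since been improved to a constant; see Neogi, Pashkovich and Swamy~\cite{NPS}. One ingredient is a theorem of Feige~\cite{Feige}: if each item lies in at most $d$ tentative bundles, where $d$ is a power of two, then every subadditive agent can keep a $\frac1d$ fraction of her value, up to one item. In our setting that benchmark is $v_i(\M)/n$. The expectation $\E[v_i(X)]$ is never smaller, and can be larger by a factor close to $n$. For submodular valuations, the expectation can be guaranteed to all agents up to the value of one item~\cite{CKKM}.

Theorem~\ref{thm:main} has a Gaussian counterpart. Borell's extension of Ehrhard's inequality~\cite{Borell} implies that from any $n$ Borel sets of Gaussian measure above $\frac12$ one can pick vectors that sum to zero. We do not use this result, but our choice of credit was suggested by it and by van Handel's proof of Ehrhard's inequality through a game~\cite{vH}. Deriving a discrete form of a Gaussian inequality from a Taylor estimate in a single coordinate is in the spirit of De, Mossel and Neeman~\cite{DMN}. Their error terms are controlled through influences, whereas ours are paid for with a bounded number of items. The greedy use of conditional probabilities goes back to Erd\H{o}s and Selfridge~\cite{ES}.

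\section{The allocation procedure}\label{sec:procedure}

For a family $\F\subseteq2^{\M}$, write $\mu(\F)=\Pr[X\in\F]$. We think of $\F_i$ as the bundles that agent $i$ accepts, and prove the following.

\begin{theorem}\label{thm:families}
Let $0<\varepsilon\le\frac14$, and let $\F_1,\dots,\F_n\subseteq2^{\M}$ satisfy $\mu(\F_i)\ge\frac12+\varepsilon$. Then there are an allocation $(A_1,\dots,A_n)$ and sets $B_i\in\F_i$ with $|A_i\triangle B_i|\le C\log\frac1\varepsilon$ for every $i$, where $C$ is an absolute constant.
\end{theorem}

Put $p=\frac1n$, $\sigma^2=p(1-p)$ and $R=2\sqrt{\ln(1/\varepsilon)}\ge2$. Define
\[
\ell(s)=\begin{cases}s^2/2 & |s|\le1/R,\\ |s|/R-1/(2R^2) & |s|>1/R,\end{cases}
\qquad\qquad \lambda(s)=1+\sigma^2\ell(s).
\]
The function $\ell$ is even, convex and differentiable, with
\begin{equation}\label{eq:ell}
|\ell'(s)|\le\frac1R\qquad\text{and}\qquad\frac12\min\Big\{s^2,\frac{|s|}R\Big\}\le\ell(s)\le\frac{|s|}R .
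\end{equation}
Given a credit $y\in\mathbb{R}$ and a \emph{price} $s\in\mathbb{R}$, let
\[
y^0(s)=\lambda(s)y-ps,\qquad y^1(s)=\lambda(s)y+(1-p)s .
\]
These are the credits that we will demand of an agent who does not get the next item and of one who does. (Superscripts $0$ and $1$ are always indices.) If exactly one agent gets the item, the terms linear in $s$ cancel, and the total credit is multiplied by $\lambda(s)\ge1$.

The following lemma says that, at any price, every agent can meet at least one of the two demands. It is proved in Section~\ref{sec:credit}.

\begin{lemma}[Credit lemma]\label{lem:credit}
There are an integer $K=O(\log\frac1\varepsilon)$ and nondecreasing functions $g_0,\dots,g_K:[0,1]\to[-\infty,R]$ with the following properties, where we set $g_{K+1}\equiv-\infty$.
\begin{enumerate}
\item[(i)] $g_0(\frac12+\varepsilon)\ge0$, and $g_k(0)=-\infty$ for every $k$.
\item[(ii)] Let $0\le k\le K$, let $a^0,a^1\in[0,1]$ and $a=(1-p)a^0+pa^1$, and suppose that $y=g_k(a)$ is finite. For $x\in\{0,1\}$ put
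\[
z^x=\max\{g_k(a^x),\ g_{k+1}(a^{1-x})\}.
\]
Then for every $s\in\mathbb{R}$, we have $z^0\ge y^0(s)$ or $z^1\ge y^1(s)$.
\end{enumerate}
\end{lemma}

Each agent $i$ holds a real bundle $A_i$ and a pretended bundle $B_i$, both initially empty. Let $k_i=|A_i\triangle B_i|$. After items $1,\dots,j$ have been handled, let
\[
a_i=\Pr\big[B_i\cup(X\setminus\{1,\dots,j\})\in\F_i\big].
\]
The \emph{credit} of agent $i$ is $y_i=g_{k_i}(a_i)$. The next item $e=j+1$ is handled as follows.
\begin{enumerate}
\item \textbf{Evaluation.} Let $a_i^1$ be the next value of $a_i$ if $e$ is added to $B_i$, and $a_i^0$ its next value otherwise. Thus $a_i=(1-p)a_i^0+pa_i^1$. Compute $z_i^0$ and $z_i^1$ as in Lemma~\ref{lem:credit}, with $k=k_i$.
\item \textbf{Allocation.} Add $e$ to the real bundle of an agent who maximizes $z_i^1-z_i^0$. Set $x_i=1$ for her, and $x_i=0$ for the others.
\item \textbf{Pretence.} If $z_i^{x_i}=g_{k_i}(a_i^{x_i})$, agent $i$ lets $B_i$ agree with $A_i$ on $e$. Otherwise she lets them differ on $e$. In both cases her new credit is $z_i^{x_i}$.
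\end{enumerate}

\begin{lemma}\label{lem:step}
If the total credit is nonnegative before an item is handled, then Step~2 is well defined and the total credit does not decrease.
\end{lemma}

\begin{proof}
No credit exceeds $R$, so $y_i\ge-(n-1)R$ for every $i$. By~\eqref{eq:ell}, for $s>0$,
\[
y_i^1(s)\ge y_i-\sigma^2(n-1)s+(1-p)s=y_i+\sigma^2s .
\]
For large $s$ this exceeds $R\ge z_i^1$, so Lemma~\ref{lem:credit} forces $z_i^0\ge y_i^0(s)$. Hence every $z_i^0$ is finite.

Some agent has $y_i\ge0$. For her, $y_i^0(s)\ge-ps>R$ when $s$ is sufficiently negative, so $z_i^1$ is finite as well. Therefore $s=\max_i(z_i^1-z_i^0)$ is a real number.

Apply Lemma~\ref{lem:credit} with this $s$. If $z_i^1\ge y_i^1(s)$, then $z_i^0\ge z_i^1-s\ge y_i^0(s)$. So $z_i^0\ge y_i^0(s)$ holds for every agent. The new total credit is
\[
s+\sum_iz_i^0\ \ge\ s+\lambda(s)\sum_iy_i-nps\ =\ \lambda(s)\sum_iy_i\ \ge\ \sum_iy_i. \qedhere
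\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:families}]
Initially every credit is at least $g_0(\frac12+\varepsilon)\ge0$. By Lemma~\ref{lem:step} the total credit stays nonnegative, so every credit stays finite. This gives $k_i\le K$ and $a_i>0$ throughout. After the last item, $a_i$ is the indicator of the event $B_i\in\F_i$.
\end{proof}

\section{Construction of the credit functions}\label{sec:credit}

This section proves Lemma~\ref{lem:credit} and then Theorem~\ref{thm:main}. Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density.

The idea is as follows. Since $\Phi''(y)+y\Phi'(y)=0$, the credit $\Phi^{-1}(a)$ satisfies~(ii) up to an error of third order in $s$. Adding a small bump to $\Phi$ absorbs this error at low prices. At higher prices the agent may have to pretend, but then she gains enough to pay for a larger bump. Once her credit is low, she moves to a more cautious function, and eventually to one that needs no pretence at all.

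Let $\eta\le\frac1{32}$ be a small positive absolute constant, to be fixed in Lemma~\ref{lem:taylor}. Let $K_1=\lceil10^4R^2/\eta\rceil$ and $\delta=\frac{5R}{2K_1}\le\frac{\eta}{4000R}$. For $0\le k\le K_1$ define
\[
u_k=-\frac R2+k\delta,\qquad\rho_k=e^{u_k|u_k|},\qquad G_k(y)=\Phi(y)+\rho_kH(y),
\]
where $H(y)=e^{-y^2/32}$. Thus $u_k$ increases from $-\frac R2$ to $2R$, and $\rho_k$ increases from $e^{-R^2/4}=\varepsilon$ to $e^{4R^2}$. For $y\ge R$ we have $\rho_kH(y)>e^{-y^2/2}\ge1-\Phi(y)$, so
\begin{equation}\label{eq:top}
G_k(y)>1\qquad\text{for all }y\ge R .
\end{equation}
With the convention $\max\emptyset=-\infty$, let
\[
h_k(a)=\max\{y\in[-8R,R]:G_k(y)\le a\}.
\]

Next let $c_j=2^je^{-3R^2}$, and let $K_2$ be the least $j$ with $c_j\ge2R$. Define
\[
f_j(a)=\frac{\ln a}R-\frac{c_j}a-4R .
\]
This is an increasing bijection from $(0,\infty)$ to $\mathbb{R}$. Finally, let $K=K_1+K_2=O(R^2)=O(\log\frac1\varepsilon)$, let $g_k(0)=-\infty$, and for $0<a\le1$ let
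\[
g_k(a)=\begin{cases}\max\{h_k(a),f_0(a)\} & 0\le k\le K_1,\\ f_{k-K_1}(a) & K_1<k<K,\\ -c_{K_2}/a & k=K.\end{cases}
\]
These functions are nondecreasing and at most $R$. Property~(i) holds because $G_0(0)=\frac12+\varepsilon$.

To prove~(ii), fix $k,a^0,a^1,a,y,z^0,z^1$ as in its statement. Call a price $s$ \emph{good} if $z^0\ge y^0(s)$ or $z^1\ge y^1(s)$. We write $\E_x$ for the expectation over a bit $x$ that equals $1$ with probability $p$. So $\E_xa^x=a$ and $\E_xy^x(s)=\lambda(s)y$. Note also that $y^1(s)-y^0(s)=s$.

\begin{lemma}\label{lem:ends}
If $s_+\ge0$ and $z^0\ge y^0(s_+)$, then every $s\ge s_+$ is good. If $s_-\le0$ and $z^1\ge y^1(s_-)$, then every $s\le s_-$ is good.
\end{lemma}

\begin{proof}
We use $y\le R$ and~\eqref{eq:ell}. For $s\ge0$, the derivative of $y^0$ is $\sigma^2\ell'(s)y-p\le\sigma^2-p<0$. For $s\le0$, the derivative of $y^1$ is $\sigma^2\ell'(s)y+1-p\ge1-p-\sigma^2>0$.
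\end{proof}

There are three cases, according to the formula that gives $y=g_k(a)$.

\subsection{The Gaussian case}\label{sec:gauss}

Suppose that $k\le K_1$ and $y=h_k(a)>f_0(a)$. Then $G_k(y)\le a\le1$. As $|y|\le8R$, we have $a\ge\rho_0H(y)\ge e^{-9R^2/4}$, and so
\[
y>f_0(a)\ge-\tfrac94R-e^{-3R^2/4}-4R\ge-7R .
\]
It follows that $\rho_{K_1}H(y)>1$, and hence $k<K_1$.

Write $G=G_k$, $\rho=\rho_k$ and $u=u_k$, and put
\[
w=1+|y|\le8R,\qquad\theta=\frac{\varphi(y)}{\rho H(y)},\qquad s_*=\frac{\eta}{\max\{R,\theta\}},\qquad I=[y-2s_*,\,y+2s_*].
\]
Every $\xi\in I$ satisfies $|\xi-y|\le\frac1{16}$ and $|\xi^2-y^2|\le30\eta\le1$. So on $I$, both $\varphi$ and $H$ are within a factor of $2$ of their values at $y$. Since $I\subseteq[-8R,\infty)$, \eqref{eq:top} shows that for $\xi\in I$, $a'\in[0,1]$ and $l\in\{k,k+1\}$,
\begin{equation}\label{eq:invert}
G_l(\xi)\le a'\quad\Longrightarrow\quad g_l(a')\ge\xi .
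\end{equation}

\begin{lemma}\label{lem:taylor}
If $\eta$ is a sufficiently small absolute constant, then for $|s|\le s_*$ the points $y^0(s),y^1(s)$ lie in $I$, and $\E_xG(y^x(s))\le G(y)$.
\end{lemma}

\begin{proof}
As $|s|\le\frac1R$, the increment $d=y^x(s)-y$ equals $\nu+(x-p)s$, where $\nu=\sigma^2s^2y/2$. We have $|\nu|\le\sigma^2|s|\le|x-p|\,|s|$. So $|d|\le2|x-p|\,|s|$, which gives the first claim. Moreover,
\[
\E_xd=\nu,\qquad\E_xd^2=\sigma^2s^2+\nu^2,\qquad\nu^2\le\sigma^2|s|^3w,\qquad\E_x|d|^3\le8\sigma^2|s|^3 .
\]
Let $D=\varphi(y)+w\rho H(y)=(\theta+w)\rho H(y)$. Differentiating $\varphi$ and $H$ shows that $|G''|=O(wD)$ and $|G'''|=O(w^2D)$ on $I$, with absolute constants that do not depend on $\eta$. By Taylor's theorem, for another such constant $C_0$,
\[
\E_xG(y^x(s))-G(y)\le\frac{\sigma^2s^2}2\big(G''(y)+yG'(y)\big)+C_0\sigma^2|s|^3w^2D .
\]
The function $\Phi$ contributes nothing to the first term, so
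\[
G''(y)+yG'(y)=-\Big(\frac1{16}+\frac{15y^2}{256}\Big)\rho H(y)\le-\frac{w^2}{40}\rho H(y).
\]
Since $|s|(\theta+w)\le9\eta$, we obtain
\[
\E_xG(y^x(s))-G(y)\le\sigma^2s^2w^2\rho H(y)\Big(9C_0\eta-\frac1{80}\Big).
\]
This is at most $0$ for $\eta\le\frac1{720C_0}$.
\end{proof}

The next lemma shows that a gain of $s_*$ in credit pays for the move from $G_k$ to $G_{k+1}$.

\begin{lemma}\label{lem:upgrade}
If $\xi$ and $\xi+s_*$ both lie in $I$, then $G_{k+1}(\xi)\le G_k(\xi+s_*)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:slope}
G'(\zeta)=\varphi(\zeta)-\frac{\zeta}{16}\rho H(\zeta)\ \ge\ \frac{\theta+w}{128}\,\rho H(y)\qquad\text{for all }\zeta\in I .
\end{equation}
If $y<-1$, then $-\zeta\ge\frac w4$, and so $G'(\zeta)\ge(\frac\theta2+\frac w{128})\rho H(y)$. Suppose that $y\ge-1$. From $G(y)\le1$ we get
\[
\theta\ge\frac{\varphi(y)}{1-\Phi(y)}\ge\max\Big\{y,\frac15\Big\},
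\]
using $\varphi(1)>\frac15$ and the bound $1-\Phi(y)\le\varphi(y)/y$ for $y>0$. Hence $\zeta\le2\theta$ and $w\le10\theta$. So $G'(\zeta)\ge(\frac\theta2-\frac\theta4)\rho H(y)\ge\frac{\theta+w}{44}\rho H(y)$. This proves~\eqref{eq:slope}.

Next, we show that $\theta+w\ge\frac13(1+|u|)$. This is clear if $|y|\ge|u|$. That covers the case $u\ge0$, because then $\rho H(y)\le1$ means $y^2\ge32u^2$. If $u<0$ and $|y|<|u|$, then $\theta\ge e^{u^2-y^2/2}/\sqrt{2\pi}\ge e^{u^2/2}/3\ge|u|/3$, which suffices.

Consequently,
\[
s_*(\theta+w)\ge\frac{\eta(1+|u|)}{3R}.
\]
For $\theta\le R$ this is the inequality just proved. For $\theta>R$ it follows from $s_*\theta=\eta$ and $1+|u|\le3R$. Together with~\eqref{eq:slope},
\[
G_k(\xi+s_*)-G_k(\xi)\ge\frac{\eta}{384R}(1+|u|)\,\rho H(y).
\]
On the other hand, $\ln(\rho_{k+1}/\rho)\le2\delta(1+|u|)\le1$, so $\rho_{k+1}-\rho\le4\delta(1+|u|)\rho$. Therefore
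\[
G_{k+1}(\xi)-G_k(\xi)\le8\delta(1+|u|)\,\rho H(y)\le\frac{\eta}{500R}(1+|u|)\,\rho H(y). \qedhere
\]
\end{proof}

Let $|s|\le s_*$. By Lemma~\ref{lem:taylor}, $\E_xG_k(y^x(s))\le a=\E_xa^x$. So $G_k(y^x(s))\le a^x$ for some $x$, and $s$ is good by~\eqref{eq:invert}.

Now take $s=s_*$. If this $x$ is $0$, then $g_k(a^0)\ge y^0(s_*)$. If it is $1$, then Lemma~\ref{lem:upgrade} gives $G_{k+1}(y^0(s_*))\le G_k(y^1(s_*))\le a^1$, and so $g_{k+1}(a^1)\ge y^0(s_*)$. Either way $z^0\ge y^0(s_*)$. The same argument with $0$ and $1$ exchanged gives $z^1\ge y^1(-s_*)$. By Lemma~\ref{lem:ends}, every price is good.

\subsection{The case of low credit}

Here and in the next subsection we use the following identity, which is checked by expanding. If $\beta^0,\beta^1>0$ and $\beta=\E_x\beta^x$, then
\begin{equation}\label{eq:Q}
\E_x\frac{\beta}{\beta^x}=1+\sigma^2Q,\qquad\text{where } Q=\frac{(\beta^1-\beta^0)^2}{\beta^0\beta^1}.
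\end{equation}

Suppose that $k<K$ and $y=f_j(a)$, where $j=\max\{0,k-K_1\}$. Then $y\le-4R$. By the definition of the credit functions, $g_k\ge f_j$ and $g_{k+1}\ge f_{j+1}$ on $(0,1]$. For a price $s$, let
\[
\beta^x=f_j^{-1}(y^x(s)),\qquad t=t(s)=|\ln(\beta^1/\beta^0)| .
\]

\begin{lemma}\label{lem:low}
If $t\le\ln2$, then $\beta\le a$.
\end{lemma}

\begin{proof}
Both nonconstant terms of $f_j$ are increasing, so
\[
|s|=|f_j(\beta^1)-f_j(\beta^0)|=\frac tR+c_j\frac{|\beta^1-\beta^0|}{\beta^0\beta^1}.
\]
In particular, $t\le\min\{1,R|s|\}$. We also have $Q=e^t+e^{-t}-2\le2t^2$ and $|\beta^1-\beta^0|/\beta\le e^t-1\le2t$. Using~\eqref{eq:Q}, the inequality $\ln r\le r-1$, and finally~\eqref{eq:ell},
\[
f_j(\beta)-\E_xf_j(\beta^x)\le\sigma^2Q\Big(\frac1R+\frac{c_j}\beta\Big)\le2\sigma^2t|s|\le4R\sigma^2\ell(s).
\]
But $\E_xf_j(\beta^x)=\lambda(s)y\le y-4R\sigma^2\ell(s)$. Hence $f_j(\beta)\le y=f_j(a)$.
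\end{proof}

The function $t$ is continuous and $t(0)=0$. Let $s_+$ be the smallest positive price with $t=\ln2$, and $s_-$ the largest negative one. If there is no such price, take $+\infty$ or $-\infty$, respectively. For every real $s$ with $s_-\le s\le s_+$, Lemma~\ref{lem:low} gives an $x$ with $a^x\ge\beta^x$. Then $g_k(a^x)\ge y^x(s)$, so $s$ is good.

If $s_+$ is finite, then $\beta^1=2\beta^0$ at $s=s_+$. So either $a^0\ge\beta^0$, or $a^1\ge2\beta^0$ and
\[
g_{k+1}(a^1)\ge f_{j+1}(2\beta^0)\ge f_j(\beta^0)=y^0(s_+).
\]
Either way $z^0\ge y^0(s_+)$. Likewise $z^1\ge y^1(s_-)$ if $s_-$ is finite. By Lemma~\ref{lem:ends}, every price is good.

\subsection{The last level}

Suppose that $k=K$, so that $y=-c/a$ with $c=c_{K_2}\ge2R$. Fix any price $s$, and define $\beta^x\in(0,1]$ by
\[
-\frac c{\beta^x}=\min\{-c,\ y^x(s)\}.
\]
Then $c|\beta^1-\beta^0|/(\beta^0\beta^1)\le|s|$. This implies $|\beta^1-\beta^0|\le\min\{1,|s|/c\}$, and hence
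\[
Q\le\frac{|s|}c\min\Big\{1,\frac{|s|}c\Big\}\le\ell(s).
\]
By~\eqref{eq:Q},
\[
\lambda(s)\frac c\beta\ \ge\ (1+\sigma^2Q)\frac c\beta\ =\ \E_x\frac c{\beta^x}\ \ge\ -\E_xy^x(s)\ =\ \lambda(s)\frac ca ,
\]
so $\beta\le a$.

If both $y^0(s)$ and $y^1(s)$ are at most $-c$, choose $x$ with $a^x\ge\beta^x$. Then $g_K(a^x)\ge y^x(s)$. Otherwise $y^x(s)>-c$ for some $x$. The mean of the two demands is $\lambda(s)y\le-c$, so $y^{1-x}(s)\le-c$. Moreover $\beta^x=1\ge a^x$, so $\beta\le a$ forces $a^{1-x}\ge\beta^{1-x}$. Then $g_K(a^{1-x})\ge y^{1-x}(s)$. Thus every price is good, and the proof of Lemma~\ref{lem:credit} is complete.

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Existence in (a).} The family $\F_i=\{S:v_i(S)\ge\tau_{1/2-\varepsilon}(v_i)\}$ has measure at least $\frac12+\varepsilon$. Apply Theorem~\ref{thm:families}.

\textbf{Part (b).} Let $\F_i=\{S:v_i(S)\ge M_i\}$ and $a=\mu(\F_i)\ge\frac12$. Let $\F_i^+$ consist of the sets that differ from a member of $\F_i$ in at most one item. Starting from $X$, resample the items one after another. Each of the $m+1$ sets along the way is distributed as $X$, and the first and last are independent. With probability $a(1-a)$ the walk starts in $\F_i$ and ends outside it, and then one of its last $m$ sets lies in $\F_i^+\setminus\F_i$. Hence
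\[
\mu(\F_i^+)\ge a+\frac{a(1-a)}m\ge\frac12+\frac1{4m}.
\]
Apply Theorem~\ref{thm:families} to the families $\F_i^+$, with $\varepsilon=\frac1{4m}$.

\textbf{The algorithm in (a).} From $O(\varepsilon^{-2}\log n)$ samples per agent we obtain, with probability at least $\frac56$, thresholds between $\tau_{1/2-\varepsilon}(v_i)$ and $\tau_{1/2-\varepsilon/2}(v_i)$ for all $i$. Let $\F_i$ consist of the bundles that reach the threshold of agent $i$, so that $\mu(\F_i)\ge\frac12+\frac\varepsilon2$. Use the credit functions built for $\frac\varepsilon4$. As $G_0(\frac\varepsilon2)\le\frac12+\frac\varepsilon2$, the initial total credit is at least $\frac{n\varepsilon}2$.

There is $\Lambda=\mathrm{poly}(n,\frac1\varepsilon)$ such that, for $0\le\gamma\le\frac1\Lambda$,
\begin{equation}\label{eq:robust}
g_k(a)\ge-nR\quad\Longrightarrow\quad g_k(a-\gamma/\Lambda)\ge g_k(a)-\gamma .
\end{equation}
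To see this, recall that $e^{R^2}$ is polynomial in $\frac1\varepsilon$. In the Gaussian case $s_*\ge\eta e^{-R^2}$, and $G'\ge e^{-3R^2}/128$ on $I$ by~\eqref{eq:slope}, so~\eqref{eq:robust} follows from~\eqref{eq:invert}. In the other two cases $a\ge c_0/(nR)$, and the formula that gives $g_k(a)$ has polynomially bounded derivative on $[a/2,a]$.

Take $\gamma=\min\{\frac1\Lambda,\frac\varepsilon{4m}\}$. With polynomially many samples, with probability at least $\frac56$, we estimate every $a_i^x$ that arises from below, with error at most $\gamma/\Lambda$. We also evaluate the credit functions from below, using a grid search for $h_k$. By the same bounds, polynomial precision gives an error of at most $\gamma$ for every credit that is at least $-nR$. For each item, choose the recipient and the pretences that maximize the estimated total credit.

The estimates never exceed the true values. As long as the total credit is nonnegative, the choice made in Lemma~\ref{lem:step} leaves every credit at least $-(n-1)R$, so its total is underestimated by at most $2n\gamma$. Hence the true total credit drops by at most $2n\gamma\le\frac{n\varepsilon}{2m}$ per item, and remains nonnegative to the end.
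\end{proof}

\begin{remark}
Theorem~\ref{thm:families} also bears on intersecting families. Suppose that $|F_1\cap\dots\cap F_n|\ge t$ whenever $F_i\in\F_i$ for all $i$, and that each $\F_i$ has measure at least $\frac12+\varepsilon$ when items are sampled with the critical probability $1-\frac1n$. Passing to complements gives $t\le Cn\log\frac1\varepsilon$. For comparison, averaging over a random partition only shows that some $\F_i$ has measure at most $1-\frac1n$ (see Lemma~3.1 in~\cite{CLL}). The recent exact theorem of Kupavskii and Shubin~\cite{KS} treats a single family and sampling probabilities at most $\frac12$.
\end{remark}

\section{Subadditive valuations}\label{sec:sub}

The following lemma is the argument of Section~3.2 in~\cite{FH}, written for a general quantile. For $q=\frac12$, the additive term is improved there to $\frac{11}8b$.

\begin{lemma}\label{lem:mean}
Let $v$ be subadditive, with $v(\{e\})\le b$ for all $e$. If $\Pr[v(X)\le\tau]\ge q>0$, then $\E[v(X)]\le(2-q)\tau+2b\log_2\frac1q$.
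\end{lemma}

\begin{proof}
Let $\mathcal{D}=\{S:v(S)\le\tau\}$ and $d(S)=\min_{T,T'\in\mathcal{D}}|S\setminus(T\cup T')|$. Talagrand's inequality for control by two points (Theorem~3.1.1 in~\cite{Talagrand}) implies $\E[2^{d(X)}]\le\mu(\mathcal{D})^{-2}$. By Jensen's inequality, $\E[d(X)]\le2\log_2\frac1q$. Subadditivity gives $v(S)\le2\tau+b\,d(S)$ for every $S$, while $v(S)\le\tau$ on $\mathcal{D}$. As $\tau\ge0$, taking expectations proves the lemma.
\end{proof}

By a union bound, some allocation gives every agent value at least $\tau_{1/n}(v_i)$. With Lemma~\ref{lem:mean}, this is the baseline $\frac12\E[v_i(X)]-b_i\log_2n$ mentioned in the introduction. Theorem~\ref{thm:main} lets us take $q$ near $\frac12$ instead.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
If agent $i$ gets value $\tau$ up to $k$ items, then $v_i(A_i)\ge\tau-kb_i$. Lemma~\ref{lem:mean} with $q=\frac12-\varepsilon\ge\frac14$ gives
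\[
\tau_{1/2-\varepsilon}(v_i)\ge\frac{\E[v_i(X)]-4b_i}{3/2+\varepsilon}\ge\Big(\frac23-\varepsilon\Big)\E[v_i(X)]-3b_i .
\]
So the first claim follows from Theorem~\ref{thm:main}(a). The second follows in the same way from Theorem~\ref{thm:main}(b), with $q=\frac12$.
\end{proof}

\subsection{Tightness}\label{sec:tight}

First, the median cannot be replaced by a higher quantile. Fix $n\ge2$ and $\frac12<q<1$, and let $v_i(S)=|S|$ for all $i$. By the central limit theorem, $\tau_q(v_i)=\frac mn+(\Phi^{-1}(q)+o(1))\sigma\sqrt m$. Some agent gets at most $\frac mn$ items, and she falls short by $\Omega(\sqrt m)$ items.

The remaining examples adapt the two-plateau function from Section~3.3 of~\cite{FH}. Let $L$ be a positive integer. Let $\psi:2^{\M}\to[0,L]$ be monotone, vanish on sets of size at most $L$, and increase by at most $1$ when an item is added. Then
\[
v_\psi(S)=\min\{|S|,L\}+\psi(S)
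\]
is subadditive, and each item has value $1$. Indeed, adding an item increases $v_\psi$ by at most $1$. So if $|S|\le L$, then $v_\psi(S\cup T)\le v_\psi(T)+|S|=v_\psi(T)+v_\psi(S)$. If both $S$ and $T$ have more than $L$ items, then $v_\psi(S)+v_\psi(T)\ge2L\ge v_\psi(S\cup T)$. Below we write $[r]_L=\min\{L,\max\{0,r\}\}$.

\begin{proposition}\label{prop:twothirds}
Fix $n\ge2$, and let $L=\lfloor m^{1/3}\rfloor$. For large $m$ there are identical subadditive valuations with $b_i=1$ and $\E[v_i(X)]=(\frac32+o(1))L$, such that every allocation gives some agent value at most $L$.
\end{proposition}

\begin{proof}
Use $\psi(S)=[\,|S|-m/n\,]_L$. Since $L=o(\sqrt m)$, the value $v_\psi(X)$ equals each of $L$ and $2L$ with probability $\frac12+o(1)$. In every allocation some agent gets at most $m/n$ items.
\end{proof}

As $\log m=o(L)$, neither statement of Theorem~\ref{thm:sub} holds with a constant larger than $\frac23$. The next example concerns lotteries in which different items have different contenders, as happens in the algorithm of~\cite{FH}.

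\begin{proposition}\label{prop:star}
For every $0<\kappa<1$ there is an $n$ for which the following holds for arbitrarily large $m$, with $L=\lfloor m^{1/3}\rfloor$. There are subadditive valuations with $b_i=1$, and a pair of contenders for each item, such that:
\begin{itemize}
\item if each item goes to one of its two contenders, independently and uniformly, then each agent has value $2L$ with probability at least $1-\kappa$;
\item every allocation gives some agent value at most $L$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $\zeta>0$ with $\Phi(\zeta)>1-\kappa$, and then $n$ with $\Phi(\zeta)^{n-1}<\kappa$. Split the items into blocks $S_1,\dots,S_{n-1}$ of size $N$. The contenders for $S_i$ are agents $i$ and $n$. Let $r=\frac12(N-\zeta\sqrt N)$, and give agent $i$ the valuation $v_{\psi_i}$, where
\[
\psi_i(S)=[\,|S\cap S_i|-r\,]_L\quad(i<n),\qquad\psi_n(S)=\max_{i<n}\,[\,|S\cap S_i|-(N-r)\,]_L .
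\]
As $N\to\infty$, the probability that agent $i<n$ has value $2L$ tends to $\Phi(\zeta)$. For agent $n$ it tends to $1-\Phi(\zeta)^{n-1}$. In any allocation, either some agent $i<n$ gets at most $r$ items of $S_i$, or agent $n$ gets fewer than $N-r$ items of every block. That agent has value at most $L$.
\end{proof}

\section{Discussion}

For the uniform lottery, every fixed quantile below the median can be given to all agents up to a constant number of items, and no fixed quantile above it can. At the median itself our bound is $O(\log m)$ items, and we know of no example that needs more than a constant number. A constant bound would also remove both the $\varepsilon$ and the logarithms from Theorem~\ref{thm:sub}. Our constant $C$ is large, and we made no attempt to reduce it.

Proposition~\ref{prop:star} shows that the medians of a lottery with item-dependent contenders may be far from compatible. In particular, Theorem~\ref{thm:main} does not extend to the general contention resolution step of~\cite{FH}. An intermediate case that we leave open is that of unequal entitlements, where agent $i$ receives every item with the same probability $p_i$. Our proof multiplies all credits by one common factor $\lambda(s)$, and this is where it relies on the entitlements being equal.

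\end{document}
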